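# Low Regret Is Equivalent to Optimistic Estimation in Contextual Bandits with an Outside Option

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms are commonly built from estimators. He, Zhang and Zhang (2022) showed that estimation is also necessary when rewards are linear and contexts are normal. We identify an estimation problem that is both necessary and sufficient for every well-specified reward class, provided that the learner can be offered an outside option with a known reward. For adaptively chosen contexts, the regret of one arm against this option over $T$ periods is determined, up to logarithmic factors, by online estimation over $T/m$ steps in which underestimates cost $m$ times as much as overestimates. Both directions are polynomial-time black-box reductions, and the same estimators handle $K$ arms.

If contexts can be negated, as in linear models with any parameter set, regret $\sqrt{DT}$ at all horizons yields online regression with cumulative squared error $O(D\log^4 n)$. This is a converse to the reduction of Foster and Rakhlin (2020). For such classes and i.i.d. contexts, we prove an equivalence with estimation from selectively requested labels. Finally, relative to a random oracle, a class and its negation have polynomial-time regrets $\Omega(T^{2/3})$ and $\tilde O(\sqrt T)$. Hence no loss that treats both signs of error alike gives such an equivalence for all classes.

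## 1. Introduction

In a contextual bandit, a learner sees a context for each arm, pulls one arm and observes only its reward. Algorithms are usually designed by starting from an estimator. For example, an online estimator with cumulative squared error $D$ gives regret $O(\sqrt{KDT})$ with $K$ arms (Foster & Rakhlin, 2020). He, Zhang and Zhang (2022) asked whether a learner with low regret must, conversely, have learned the reward function. For linear rewards and normal contexts, they extracted the direction of the parameter from the policy used in a single period. They left the general relation between acting and estimating open.

We determine this relation for arbitrary reward classes, with no assumption of linearity or convexity. We require that the learner can be offered an *outside option* whose reward is known. In a linear model this costs one extra coordinate. All our reductions run in polynomial time, so they compare efficient procedures as well as minimax rates.

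1. With adversarial contexts, low regret is equivalent to *optimistic estimation*, which penalizes underestimates more than overestimates (Theorems 3.1 and 3.2).
2. If contexts can also be negated, regret $CT^{1/p}$ at all horizons is equivalent to average $L_p$ error $Cn^{1/p-1}$, for $1<p\le2$ and up to logarithms (Theorem 4.1). At $p=2$, online regression is necessary at the same rate at which it is sufficient.
3. For these classes and i.i.d. contexts, regret is equivalent to a label complexity, up to logarithms and a factor $K$ (Theorem 4.4).
4. Relative to a random oracle, fast regression is not necessary for general classes, and estimation in absolute error is not sufficient (Theorem 4.6).

The policy of a single period cannot give the second result. A policy with regret $n^{-1/2}$ may be badly wrong on a fraction $n^{-1/2}$ of the contexts, which permits cumulative squared error $\sqrt n$. We use the algorithm's behavior over much longer horizons. A period in which it declines an arm consumes no data, so $n$ observations can support a simulated run of up to $n^2$ periods. Repeated refusals in such a run certify an upper bound on the reward.

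### 1.1. Related Work

**From estimators to algorithms.** Foster & Rakhlin (2020), building on Abe & Long (1999), reduce contextual bandits to online regression. Simchi-Levi & Xu (2022) and Qin & Zhang (2026) use offline regression for i.i.d. contexts. Foster and Rakhlin also prove matching statistical lower bounds for modified classes with a given entropy growth. Those bounds do not turn an algorithm into an estimator.

**From algorithms to estimators.** He et al. (2022) give such a transformation for normal contexts and their truncations and mixtures. For general classes, comparison with random thresholds turns decisions into predictions (Langford & Zadrozny, 2005). This bounds the cumulative squared error by the order of the regret itself. Rohatgi & Foster (2025) identify necessary and sufficient oracles for exploration in Block MDPs, up to polynomial losses.

**One-sided feedback.** The closest precedent for our method is the apple tasting problem of Helmbold, Littlestone & Long (2000). For noiseless binary labels, they relate one-sided feedback to the trade-off between false positives and false negatives under full feedback. We take from that line of work the unequal weighting of errors and the repetition of an instance. Passing uncertain contexts through several layers follows Auer (2002). Random confidence levels appear in Vaswani et al. (2020).

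### 1.2. Comparison

| Setting | Known to suffice | Known to be necessary | This paper |
|---|---|---|---|
| Any class, adversarial contexts | Online regression | Squared error of the order of the regret | Optimistic estimation is necessary and sufficient |
| Symmetric class, adversarial contexts, regret $\sqrt{DT}$ | Squared error $D$ | Squared error $O(\sqrt{Dn})$ | Squared error $O(D\log^4n)$ is necessary |
| Symmetric class, i.i.d. contexts | Offline regression | Parameter direction, for linear rewards and normal contexts | Selective estimation is necessary and sufficient |

Table 1. Comparison. The first two entries of the third column, and all our necessity results, use an outside option.

## 2. A General Formulation

A *model* $M$ assigns to each context $x\in\mathcal X$ a mean reward $f(x)\in[-1,1]$ and a distribution $M(x)$ for the observation. Usually the observation is just the noisy reward. The true model belongs to a known class $\mathcal M$.

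The class is *symmetric* if there are known, efficiently computable maps $x\mapsto -x$ and $y\mapsto -y$ such that, in every model, $f(-x)=-f(x)$, and $y\sim M(x)$ implies $-y\sim M(-x)$. Linear rewards with normal noise and $\mathcal X=-\mathcal X$ are symmetric for every parameter set.

**Bandits.** In period $t$ of the $K$-armed problem, the learner sees contexts $x_{t1},\dots,x_{tK}$ and a number $\tau_t\in[-2,2]$. Arm $a\ge1$ has mean $f_t(a)=f(x_{ta})$ and returns a fresh draw from $M(x_{ta})$. Arm $0$ is the outside option. It pays $f_t(0)=\tau_t$ and reveals nothing. The regret is
$$E\sum_{t\le T}\Big(\max_{0\le a\le K}f_t(a)-f_t(a_t)\Big).$$
Taking $\tau_t=-1$ recovers the usual problem. When $K=1$, we call $\tau_t$ the *price* and say that the learner *accepts* (arm 1) or *refuses* (arm 0).

**Online estimators.** In step $t\le n$, an estimator sees $x_t$, predicts $u_t\in[-1,1]$ and then receives $y_t\sim M(x_t)$. For an integer $m\ge1$, let
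$$\ell_m(u,v)=(u-v)_++m\,(v-u)_+.$$
The *$(n,m)$-loss* of the estimator is $E\sum_{t\le n}\ell_m(u_t,f(x_t))$. Predictions are compared with the mean reward, not with the observation.

**Adversarial contexts.** Unless stated otherwise, guarantees hold for every $M\in\mathcal M$ and every adaptive adversary. The adversary knows $M$ and sees the whole past, including the learner's state, but not future coins or observations. For a learner specified by its action probabilities given the history, this is the usual adaptive adversary. Since losses are nonnegative, guarantees also hold when a run is stopped early.

**Reductions.** Our reductions may run the given procedure, copy its state and use the numerical value of its guarantee. They make polynomially many calls in $K,T,n,m$ and do polynomial additional work. They use no other knowledge of $\mathcal M$, except for the maps above and the null context of Section 4.3. Implicit constants are universal, and $\tilde O$ hides logarithmic factors.

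## 3. A General Equivalence

We treat necessity with one arm, then sufficiency with $K$ arms. Proofs are in the Appendix.

### 3.1. The 1-Armed Problems

Given a 1-armed algorithm, keep $J=\lceil\log_2 2n\rceil$ independent copies of it. On seeing $x_t$, set $[\mathrm{lo},\mathrm{hi}]=[-1,1]$ and do the following for $j=1,\dots,J$.

1. Let $\tau=(\mathrm{lo}+\mathrm{hi})/2$. Offer $(x_t,\tau)$ to copy $j$ repeatedly, until it accepts once or has refused $m$ times.
2. If it accepts, set $\mathrm{lo}=\tau$ and pause the copy. Otherwise set $\mathrm{hi}=\tau$.

Predict $u_t=\mathrm{hi}$. When $y_t$ arrives, give it to every paused copy.

**Theorem 3.1.** *Let $\mathcal M$ be any class. If the 1-armed algorithm has regret at most $R$ over $nm$ periods, this estimator has $(n,m)$-loss at most $\lceil\log_2 2n\rceil R+1$.*

### 3.2. The K-Armed Problems

Let $T\ge2$ and $L=\lceil\log_2T\rceil$. For $0\le j<L$, keep an estimator with parameters
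$$n_j=\lceil T2^{-j}\rceil,\qquad m_j=2^{j+2}K,$$
and restart it after every $n_j$ steps. To *feed* an estimator is to run one of its steps on the context and observation of the pulled arm.

In period $t$, let $U_j(a)$ be the expected prediction of estimator $j$ on $x_{ta}$, given its current state. (The proof shows that a simulated average suffices.) Put $U_L(a)=1$ and $V=\max\{\tau_t,\max_{a\ge1}U_0(a)\}$.

1. Draw $A$ uniformly from $\{1,\dots,K\}$. Independently draw $I$, with $P(I=j)=2^{-j-1}$ for $1\le j\le L$ and $I=0$ otherwise.
2. If $I\ge1$ and $U_I(A)>V$, pull $A$. Feed estimator $I-1$, and also estimator $I$ if $I<L$.
3. Otherwise choose an arm attaining $V$, preferring arms $a\ge1$ in a tie. Unless it is arm $0$, feed estimator $0$.

**Theorem 3.2.** *Let $\mathcal M$ be any class. Suppose that for all $n\le T$ and $m$ with $nm\le8KT$ we have an estimator with $(n,m)$-loss at most $B$. Then this $K$-armed algorithm has regret at most $2\lceil\log_2T\rceil B+2$ over $T$ periods.*

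### 3.3. Comparing the Two Bounds

Let $\mathcal R_K(T)$ be the minimax regret. Let $\mathcal E(T)$ be the largest minimax $(n,m)$-loss over pairs with $nm\le T$. Duplicating a context shows that $\mathcal R_1\le\mathcal R_K$, so the two theorems give the following.

**Corollary 3.3.** *For every class and $T\ge2$,*
$$\frac{\mathcal E(T)-1}{\lceil\log_22T\rceil}\le\mathcal R_1(T)\le\mathcal R_K(T)\le2\lceil\log_2T\rceil\,\mathcal E(8KT)+2 .$$
*Moreover, any 1-armed algorithm with regret $R$ over $8KT$ periods yields a $K$-armed algorithm with regret $O((R+1)\log^2T)$ over $T$ periods.*

Restarting gives $\mathcal R_1(8T)\le8\mathcal R_1(T)$. Thus $1+\mathcal R_1$ and $1+\mathcal E$ agree up to a factor $O(\log T)$ in each direction. Also, an efficient 1-armed algorithm with regret $\sqrt{DT}$, where $D\ge1$, gives an efficient $K$-armed algorithm with regret $\tilde O(\sqrt{KDT})$.

## 4. Applications of the Equivalence

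### 4.1. Symmetric Classes

In a symmetric class, an upper bound at $-x$ is a lower bound at $x$. Optimistic estimators then give intervals, from which we build an ordinary regression estimator.

**Theorem 4.1.** *Let $1<p\le2$ and $C\ge1$.*

*(a) Let $\mathcal M$ be symmetric and let $n\ge2$ be a power of two. Suppose that for each $T\le n^2$ we have a 1-armed algorithm with regret at most $CT^{1/p}$. Then we obtain an online estimator with*
$$E\sum_{t\le n}|u_t-f(x_t)|^p=O\big(C^pn^{2-p}\log^{2+p}n\big).$$

*(b) Let $\mathcal M$ be any class and $T\ge2$. Suppose that for each $n\le T$ we have an online estimator with $E\sum_{t\le n}|u_t-f(x_t)|^p\le C^pn^{2-p}$. Then we obtain a $K$-armed algorithm with regret $O(C(KT)^{1/p}\log T)$.*

Up to logarithms, regret per period therefore equals estimation error, and the exponent of the regret determines the norm. For $p=2$, part (b) is known without the logarithm (Foster & Rakhlin, 2020). Part (a) is its converse for well-specified data.

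### 4.2. The Sparse Linear Bandit Problem

Let $\mathcal X=[-1,1]^d$ and $f(x)=x^\top\theta$, with $\|\theta\|_0\le s$, $\|\theta\|_1\le1$ and standard normal noise. Here the outside option can be absorbed into the model.

**Corollary 4.2.** *With adversarial contexts, the following statements are equivalent.*

*(i) For all $d,s,T$, the usual two-armed problem, with no outside option, has a polynomial-time algorithm with regret $\mathrm{poly}(s,\log dT)\sqrt T$.*

*(ii) For all $d,s,n$, there is a polynomial-time online estimator with expected cumulative squared error $\mathrm{poly}(s,\log dn)$.*

We do not decide whether these statements hold. Random thresholds would derive from (i) only a squared error of order $\sqrt n$, which convex methods already attain.

### 4.3. Stochastic Contexts

Now let the tuples $(x_{t1},\dots,x_{tK},\tau_t)$ be i.i.d. We can no longer withdraw a context once it has been accepted. Instead we keep prices high enough that acceptances are rare.

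A *selective estimator* sees a stream of i.i.d. contexts from a distribution $F$. It may request the observation, or *label*, of each context on arrival. It then outputs a randomized predictor. Its error is averaged over the training data, its coins and a fresh $x\sim F$.

**Proposition 4.3.** *Let $\mathcal M$ and $F$ be arbitrary, $m=2^\kappa$ and $J=\lceil\log_23n\rceil$. Suppose that a 1-armed algorithm has regret at most $R$ over $nm$ periods, where $R\ge1$, for every i.i.d. law of $(x,\tau)$ with $x\sim F$. Then a selective estimator with at most $2Jnm$ contexts and at most $3(\kappa+1)Jn$ expected labels attains*
$$E\,\ell_m(u(x),f(x))\le(4\kappa+3)JR/n .$$

For $m=1$, an ordinary labeled sample of size $Jn$ suffices and gives $L_1(F)$ error at most $3JR/n$.

For the equivalence, we assume that $\mathcal X$ contains a *null context*, with mean zero and a known observation law. Adding one does not increase worst-case regret in the 1-armed problem, since an algorithm can answer those periods optimally and otherwise ignore them.

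A family of selective estimators has *label cost $B$ at horizon $T$* if, for every stream length $S\le T$ and every $\Delta\in(0,1]$, one of its members satisfies, for all $M$ and $F$,
$$E[\text{number of labels}]\le\frac B\Delta,\qquad P\big(|u(x)-f(x)|>\Delta\big)\le\frac{B}{S\Delta}.$$

**Theorem 4.4.** *Let $T\ge2$ and $R,B\ge1$.*

*(a) For symmetric $\mathcal M$, a 1-armed algorithm with regret at most $R$ over $T$ periods under every i.i.d. law yields label cost $O(R\log^5T)$ at horizon $T$.*

*(b) For any $\mathcal M$, label cost $B$ at horizon $T$ yields a $K$-armed algorithm with regret $O(KB\log^3T)$ under every i.i.d. law.*

**Corollary 4.5.** *Let $\mathcal M$ be symmetric, $1<p\le2$, $C\ge1$ and $n\ge2$. Suppose that for each $T\le n^2$ we have a 1-armed algorithm with regret at most $CT^{1/p}$ under every i.i.d. law. Then, for every $F$, a selective estimator with $\tilde O(n)$ expected labels and $\tilde O(n^p)$ contexts attains $E|u(x)-f(x)|^p=\tilde O(C^pn^{1-p})$.*

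### 4.4. Classes Without Symmetry

We now show that the one-sided loss is needed. The construction leaks a secret key slowly, an idea from work on computational sample complexity (Decatur, Goldreich & Ron, 1999).

Fix a large $T$. Put $\lambda=\lceil\log_2^2T\rceil$, $\rho=T^{-1/3}$ and $\mathcal X=\{1,\dots,100T^2\}$. Let $H$ be a table of independent Bernoulli$(\rho)$ entries $H(\sigma,x)$, indexed by keys $\sigma\in\{\pm1\}^\lambda$ and contexts. Procedures access $H$ by reading single entries.

The class $\mathcal M^+$ has one model for each key, with $f(x)=H(\sigma,x)/2$. An observation is a triple $(y,r,b)$:

- The reward $y\in\{\pm1\}$ has mean $f(x)$.
- The index $r$ is independent and uniform on $\{1,\dots,\lambda\}$.
- The sign $b$ equals $\sigma_r$ if $H(\sigma,x)=1$. Otherwise it is an independent fair sign.

The class $\mathcal M^-$ is obtained by negating $f$ and $y$.

**Theorem 4.6.** *The upper bounds below hold for every $H$ and are attained in polynomial time. The lower bounds hold with i.i.d. contexts, on average over $H$ and a uniform key, for every procedure that reads at most $2^\lambda/100$ entries of $H$.*

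*(a) On $\mathcal M^-$, the 1-armed problem has regret $\tilde O(\sqrt T)$.*

*(b) On $\mathcal M^+$, online estimation has cumulative absolute error $O(\sqrt n\log^3T)$ for every $n\le T$. However, the 1-armed problem has regret $\Omega(T^{2/3})$.*

*(c) On both classes, online estimation over $T$ steps has cumulative squared error $\Omega(T^{1/3})$.*

The two classes pose the same estimation problem under any loss with $\ell(u,v)=\ell(-u,-v)$, yet their efficient regret rates differ. Parts (a) and (c) also show that symmetry cannot be dropped from the reduction in Theorem 4.1(a).

## 5. Conclusion

With an outside option and adaptive contexts, a low-regret algorithm and a family of optimistic estimators can each be built from the other. In symmetric classes, square-root regret requires regression at the fast rate.

Our reductions assume a well-specified model, and they need not preserve privacy or batch constraints. For i.i.d. contexts, we obtain fast rates only with selectively requested labels. We leave open whether an ordinary labeled sample suffices in Corollary 4.5.

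## References

Abe, N. and Long, P. M. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422, 2002.

Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 1999.

Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

He, J., Zhang, J., and Zhang, R. Q. A reduction from linear contextual bandits lower bounds to estimations lower bounds. *ICML*, 2022.

Helmbold, D. P., Littlestone, N., and Long, P. M. Apple tasting. *Information and Computation*, 161(2), 2000.

Langford, J. and Zadrozny, B. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.

Qin, H. and Zhang, C. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

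Rohatgi, D. and Foster, D. J. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *COLT*, 2025.

Simchi-Levi, D. and Xu, Y. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

Vaswani, S., Mehrabian, A., Durand, A., and Kveton, B. Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*, 2020.

## A. Appendix

We begin with three elementary lemmas.

**Lemma A.1.** *Suppose a procedure has a nonnegative loss whose expected total over $n$ steps is at most $B$ against every adversary. Restart it after every $n$ steps. If its total number of steps $N$ is bounded and $EN\le n$, its expected total loss is at most $2B$.*

*Proof.* At most $1+N/n$ runs are started. Conditionally on the past at its start, each run has expected loss at most $B$. □

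**Lemma A.2.** *For real $\overline u,\underline u,v$, put $w=(\overline u-\underline u)_+$ and $e=(v-\overline u)_++(\underline u-v)_+$. Then*
$$w+me\le\ell_m(\overline u,v)+\ell_m(-\underline u,-v),\qquad\Big|\frac{\overline u+\underline u}2-v\Big|\le\frac w2+e .$$

*Proof.* The first bound follows from $w\le(\overline u-v)_++(v-\underline u)_+$. For the midpoint $c$, we have $v-c=(v-\overline u)+(\overline u-\underline u)/2$ and $c-v=(\underline u-v)+(\overline u-\underline u)/2$. □

In a symmetric class we obtain $\overline u$ from an estimator run on $(x,y)$, and $-\underline u$ from a second one run on $(-x,-y)$. We call the pair an *interval estimator*. Its width $w$ is observable. If $w\le\Delta$ and the midpoint errs by more than $\Delta$, then $e>\Delta/2$.

**Lemma A.3.** *Let $v,c_1,\dots,c_L\in[-1,1]$. Set $g_0=0$, and let $g_k$ be the point nearest to $c_k$ within distance $3\cdot2^{-k}$ of $g_{k-1}$. Then $g_L\in[-1,1]$ and*
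$$|g_L-v|^p\le2^{-Lp}+8^p\sum_{k=1}^L2^{-kp}\,\mathbf 1\{|c_k-v|>2^{-k}\}.$$

*Proof.* Each $g_k$ lies between $g_{k-1}$ and $c_k$, hence in $[-1,1]$. Call $k$ bad if $|c_k-v|>2^{-k}$. By induction, $g_j=c_j$ for every $j\ge1$ before the first bad index. If no index is bad, the error is at most $2^{-L}$. If $k$ is the first bad index, the error is at most $2^{-k+1}+\sum_{j\ge k}3\cdot2^{-j}=8\cdot2^{-k}$. □

**Proof of Theorem 3.1.** Each copy plays at most $nm$ periods. It accepts at most once in step $t$, and then receives $y_t$. This observation has law $M(x_t)$ given everything before it. Hence the original adversary and the other copies together form an admissible adversary for this copy. Its expected regret is at most $R$.

At the end of step $t$, we have $\mathrm{hi}-\mathrm{lo}=2^{1-J}\le1/n$. Write $v=f(x_t)$. Then
$$\ell_m(u_t,v)\le1/n+(\mathrm{lo}-v)_++m(v-\mathrm{hi})_+ .$$
If $v<\mathrm{lo}$, then $\mathrm{lo}>-1$, so some copy accepted the price $\mathrm{lo}$ and incurred regret $\mathrm{lo}-v$. If $v>\mathrm{hi}$, then $\mathrm{hi}<1$, so some copy refused the price $\mathrm{hi}$ a total of $m$ times and incurred regret $m(v-\mathrm{hi})$. The loss in step $t$ is therefore at most $1/n$ plus the regret of all copies in that step. Sum over $t$. □

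For the next proof, we split the regret at the value $V$. One part is charged to overestimates and the other to underestimates.

**Proof of Theorem 3.2.** For $j<L$ we have $2^j<T$, so $n_j\le T$ and $n_jm_j\le8KT$. Estimator $0$ is fed at most $T=n_0$ times. Estimator $j\ge1$ is fed only when $I\in\{j,j+1\}$, hence at most $n_j$ times in expectation.

Whenever estimator $j$ is fed with arm $a$, charge it $\ell_{m_j}(U_j(a),f_t(a))$. Its actual prediction in that step uses fresh coins and has conditional mean $U_j(a)$. By convexity of $\ell_{m_j}$ and Lemma A.1, its expected total charge is at most $2B$.

Let $a^*$ be an optimal arm in period $t$. The regret of the period is at most
$$(V-f_t(a_t))_++(f_t(a^*)-V)_+ .$$

*First term.* In step 3, this term is zero or equals the overestimation part of the charge to estimator $0$. In step 2 with $I<L$, we have $V<U_I(A)$, so the term is at most the overestimation part of the charge to estimator $I$. In step 2 with $I=L$, it is at most $2$. These last periods contribute at most $2T2^{-L-1}\le1$ in expectation.

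*Second term.* Suppose it is positive. Then $a^*\ge1$ and $U_0(a^*)\le V<1=U_L(a^*)$. Hence some $j<L$ satisfies $U_j(a^*)\le V<U_{j+1}(a^*)$. With probability $1/m_j$ we draw $A=a^*$ and $I=j+1$. In that event $a^*$ is pulled, and estimator $j$ is charged for underestimation by
$$m_j\big(f_t(a^*)-U_j(a^*)\big)\ge m_j\big(f_t(a^*)-V\big).$$
Thus the second term is at most the conditional expectation of the underestimation charges in that period.

The regret is therefore at most $2LB+1$.

To implement the algorithm, replace each $U_j(a)$, $j<L$, by an average of $N$ predictions made on copies of the state, computed before $(A,I)$ is drawn. The two charging arguments hold for these averages as well. Each charge changes by at most $m_j\le4KT$ times the largest of $K$ simulation errors. That largest error has mean at most $\sqrt{K/N}$. With $N=16K^3L^2T^4$, the expected total charge increases by at most $1$. □

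For Theorem 4.1(a), we first bound the number of errors above a fixed size. Contexts with wide intervals are passed to a new estimator, which sees at most half as many contexts.

**Proof of Theorem 4.1.** (a) Put $J=\log_22n$ and $C_1=4JC$. By Theorem 3.1 and Lemma A.2, for $n'\le n$ and $n'm\le n^2$ there is an interval estimator with
$$E\sum_{t\le n'}(w_t+me_t)\le C_1(n'm)^{1/p}.$$

Fix $\Delta\in(0,1]$, and call an error larger than $\Delta$ a *mistake*. For $i\ge0$ set
$$n_i=n2^{-i},\qquad z_i=n_i^{p-1}\Big(\frac{\Delta}{4C_1}\Big)^p,\qquad m_i=\lfloor z_i\rfloor .$$
Let $i^*$ be the first index with $z_i<1$. Then $i^*\le\log_2n$.

Tier $i<i^*$ runs the interval estimator for $(n_i,m_i)$, restarted after every $n_i$ steps. This is allowed because $n_im_i\le n^2$. Each run satisfies
$$E\sum_t(w_t+m_ie_t)\le n_i\Delta/4. \tag{1}$$
Every context enters tier $0$. A tier predicts its midpoint if $w\le\Delta$, and otherwise passes the context to the next tier. Tier $i^*$ predicts $0$. Every tier that saw the context then receives the observation.

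Let $N_i$ be the number of contexts that reach tier $i$. We claim that $EN_i\le n_i$. This holds for $i=0$. If it holds for $i$, then (1) and Lemma A.1 give $EN_{i+1}\le2\cdot n_i/4=n_{i+1}$.

A mistake at tier $i<i^*$ requires $e>\Delta/2$. By the same two facts, the expected number of such mistakes is at most $n_i/m_i\le2n_i/z_i$. At tier $i^*$ it is at most $n_{i^*}\le n_{i^*}/z_{i^*}$. Since $n_i/z_i\le n^{2-p}(4C_1/\Delta)^p$, the expected total number of mistakes is at most
$$2J\,n^{2-p}(4C_1/\Delta)^p .$$

Run this construction for each $\Delta=2^{-k}$ with $1\le k\le\log_2n$, and combine the predictions by Lemma A.3. This gives
$$E\sum_{t\le n}|u_t-f(x_t)|^p\le n^{1-p}+2J^2\,n^{2-p}(32C_1)^p,$$
which proves (a).

(b) Given $n$ and $m$, set $\Delta=C(nm)^{1/p}/n$ and predict $\min\{1,u_t+\Delta\}$. Write $r_t=|u_t-f(x_t)|$. The loss in step $t$ is at most
$$\Delta+r_t+m(r_t-\Delta)_+\le2\Delta+2m(r_t-\Delta)_+\le2\Delta+2m\,r_t^p\Delta^{1-p}.$$
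Hence the $(n,m)$-loss is at most $2n\Delta+2mC^pn^{2-p}\Delta^{1-p}=4C(nm)^{1/p}$. Apply Theorem 3.2. □

**Proof of Corollary 4.2.** Theorem 4.1(b) with $\tau_t=-1$ shows that (ii) implies (i).

Conversely, run the two-armed algorithm in dimension $d+1$ with sparsity $s+1$. Represent $(x,\tau)$ by the two contexts $(x,0)$ and $(0,\tau/2)$. Under the admissible parameter $(\theta/3,2/3)$, their means are $f(x)/3$ and $\tau/3$. For the first arm return $y/3+\mathcal N(0,8/9)$, and for the second return $\tau/3+\mathcal N(0,1)$. This gives a 1-armed algorithm with three times the regret. Apply Theorem 4.1(a) with $p=2$, rounding $n$ up to a power of two. □

For stochastic contexts, we double the weight $m$ in stages. Each stage sets its prices above the previous upper bound.

**Proof of Proposition 4.3.** Put $\gamma=JR/n$. If $\gamma>1/2$, the predictor $u=1$ suffices. Assume that $\gamma\le1/2$.

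We build randomized predictors $u_0,\dots,u_\kappa$. To evaluate $u_k(x)$, start from the interval $[h_k,2]$, where $h_0=-1$ and $h_k=u_{k-1}(x)+2\gamma$ for $k\ge1$. Bisect it $J$ times, using test $(k,j)$ at the $j$th midpoint. An acceptance raises lo and a refusal lowers hi. Return $u_k(x)=\min\{1,\mathrm{hi}\}$.

The tests are trained in order. Given the earlier tests, a draw $x\sim F$ and fresh coins determine the $j$th midpoint $\tau$ of stage $k$. Run a new copy of the algorithm on $n2^k$ independent pairs $(x,\tau)$ generated in this way. Request a label whenever it accepts, and store its state before each period. Test $(k,j)$ offers its input to $2^k$ independently and uniformly chosen stored states. It accepts if any of them does.

Let $q(x,\tau)$ be the acceptance probability averaged over the stored states. Given the earlier tests, each pair is independent of the state that receives it. The regret guarantee therefore gives
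$$E\big[q\,(\tau-f)_++(1-q)(f-\tau)_+\big]\le\frac{R}{n2^k}. \tag{2}$$
The test accepts with probability at most $2^kq$ and refuses with probability at most $1-q$.

If $f>u_k$, then $u_k$ is a refused price. Summing (2) over the $J$ tests gives
$$E(f-u_k)_+\le2^{-k}\gamma. \tag{3}$$
The final interval has length at most $3\cdot2^{-J}\le\gamma$. Its lower end is $h_k$ or an accepted price. Using (2) again,
$$E(u_k-f)_+\le2\gamma+E(h_k-f)_+ .$$
Induction gives $E(u_k-f)_+\le(4k+2)\gamma$. Together with (3), this proves the loss bound for $u=u_\kappa$.

It remains to count labels. A run in stage $0$ uses at most $n$. In a run of stage $k\ge1$, the expected number of acceptances with $\tau-f\ge\gamma$ is at most $R/\gamma\le n$. Any other acceptance has $f>\tau-\gamma\ge u_{k-1}+\gamma$. By (3), this inequality has probability at most $2^{1-k}$ per period, which accounts for at most $2n$ further labels. There are $(\kappa+1)J$ runs, of total length at most $2Jnm$. □

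**Proof of Theorem 4.4.** (a) Put $\Lambda=\log_23T$. Let $n,m$ be powers of two with $nm\le T$. By Proposition 4.3 and Lemma A.2, under any context distribution there is an interval estimator with
$$E[w+me]\le c\Lambda^2R/n,$$
where $c$ is universal. It uses $O(nm\Lambda)$ contexts and $O(n\Lambda^2)$ expected labels. Let $n$ be the least power of two for which the right side is at most $\Delta/4$. Then $n=O(\Lambda^2R/\Delta)$.

Fix $I\ge0$ with $n2^I\le T$. We train tiers $i=0,\dots,I$ in order, with parameters $n$ and $m_i=2^{I-i}$. A context *reaches* tier $i$ if all earlier tiers, evaluated with fresh coins, give it width greater than $\Delta$. The prediction is the midpoint of the first tier with width at most $\Delta$, or $0$ if there is none.

Let $\mu_i$ be the probability of reaching tier $i$, given the earlier training. Tier $i$ is trained on the following distribution $F_i$. Inspect up to $2^i$ draws from $F$, and take the first that reaches tier $i$, or the last if none does. This choice can be made on arrival. Since $(1-\mu)^s\le1/(1+s\mu)$, every function $g\ge0$ satisfies
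$$E_F\big[g(x)\mathbf 1\{x\text{ reaches }i\}\big]\le(\mu_i+2^{-i})\,E_{F_i}g(x). \tag{4}$$

Under $F_i$ we have $P(w>\Delta)\le1/4$ and $P(e>\Delta/2)\le1/(2m_i)$. By (4), $E\mu_{i+1}\le(E\mu_i+2^{-i})/4$, and so $E\mu_i\le2^{-i}$. By (4) again, tier $i$ makes a prediction with error above $\Delta$ with probability at most $2^{1-i}/(2m_i)=2^{-I}$. Including the contexts that pass every tier, the failure probability is at most $(I+2)2^{-I}$.

The construction uses $O(n\Lambda^3)$ expected labels and at most $c'\Lambda^2n2^I$ contexts, for a universal $c'\ge1$. Choose the largest $I$ with $c'\Lambda^2n2^I\le S$. The failure probability is then $O(n\Lambda^3/S)$. If no such $I$ exists, this bound is trivial and no labels are needed. Both requirements hold with $B=O(R\Lambda^5)$.

(b) Put $L=\lceil\log_2T\rceil$ and $\Delta_k=2^{-k}$. Use epochs with $S=1,2,4,\dots$, each consisting of $L$ blocks of $S$ periods. At most $L+1$ epochs start, and each has $S\le T$.

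Block $k$ trains a predictor $c_k$ with accuracy parameter $\Delta_k$. For a given tuple of contexts, write $c_k(a)$ for its prediction at arm $a$, and set $c_k(0)=\tau$. Define $A_0=\{0,\dots,K\}$ and
$$A_k=\Big\{a\in A_{k-1}:c_k(a)\ge\max_{a'\in A_{k-1}}c_k(a')-2\Delta_k\Big\}.$$

In each period of block $k$, draw $a$ uniformly from $\{1,\dots,K\}$. Show the estimator $x_{ta}$ if $a\in A_{k-1}$, and the null context otherwise. Given the earlier blocks, this stream is i.i.d. If $a\in A_{k-1}$ and the estimator requests a label, pull $a$. In all other periods, play an arm in the set $A_L$ of the previous epoch, or any arm in the first epoch. Labels of the null context are simulated.

Say that level $k$ *fails* on a tuple if $|c_k(a)-f_t(a)|>\Delta_k$ for some $a\in A_{k-1}$. For a fresh tuple this has probability at most $KB/(S\Delta_k)$.

If no level up to $k$ fails, $A_k$ contains an optimal arm, and all its arms have regret at most $4\Delta_k$. If level $i\le k$ is the first to fail, the arms of $A_k\subseteq A_{i-1}$ have regret at most $8\Delta_i$. Thus every arm of $A_k$ has regret at most $4\Delta_k+G_k$, where
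$$G_k=\sum_{i\le k}8\Delta_i\mathbf 1\{\text{level }i\text{ fails}\},\qquad EG_k\le8KLB/S .$$

In block $k$, requested pulls cost at most $8\Delta_k\cdot B/\Delta_k+8KLB$ in expectation. The other periods cost at most $S(4/T+16KLB/S)$, or at most $3$ in the first epoch. Each of the $O(L^2)$ blocks therefore costs $O(KLB)$. □

**Proof of Corollary 4.5.** For each $\Delta=2^{-k}$ with $1\le k\le\lceil\log_2n\rceil$, apply Theorem 4.4(a) with $S=T=\lfloor(n\Delta/C)^p\rfloor$ and $R=CT^{1/p}\le n\Delta$. This uses $\tilde O(n)$ labels and has failure probability $\tilde O(C^pn^{1-p}\Delta^{-p})$. If $T<2$, that bound is trivial. Combine the predictors by Lemma A.3. □

**Proof of Theorem 4.6.** *Upper bounds.* Given $n$ and $m$, let
$$Z_{jt}=\sum_{s\le t}b_s\mathbf 1\{r_s=j\},\qquad N_t=\sum_{s\le t}H(\sigma,x_s),\qquad\eta=\sqrt{2n\ln(2\lambda nm)}.$$
Each $Z_{jt}-\sigma_jN_t/\lambda$ is a martingale whose increments lie in predictable intervals of length $2$. By the maximal Azuma–Hoeffding inequality, all $\lambda$ martingales stay within $\eta$ of zero up to time $n$, except with probability $1/(nm)$.

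Predict $0$ until $\min_j|Z_{jt}|>\eta$. From then on, predict with the model whose key is the sign vector of $(Z_{jt})_j$ at that time. On the good event this key is correct, and it is found no later than the first time that $N_t>2\lambda\eta$. So at most $2\lambda\eta+1$ predictions are wrong, each by $1/2$.

On $\mathcal M^-$ these errors are overestimates. The bad event contributes at most $1/2$, so the $(n,m)$-loss is at most $\lambda\eta+1$. Theorem 3.2 now gives (a). On $\mathcal M^+$ the same bound holds for $m=1$, which is the first claim of (b).

*Lower bounds.* Consider $\mathcal M^+$ with uniform contexts, and write $h_t=H(\sigma,x_t)$. Put $n_0=\lfloor T^{2/3}/450\rfloor$. Stop the procedure after $n_0$ observations or $T$ periods, whichever comes first.

Define an *ideal experiment* in which the $h_t$ are independent Bernoulli$(\rho)$ variables, independent of $H$, $\sigma$ and the contexts. The real and ideal experiments can be coupled to agree until a context repeats or the procedure reads an entry $H(\sigma,\cdot)$. A repeat has probability at most $0.01$.

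In the ideal experiment, the observations are i.i.d. given $\sigma$. Relative to the law in which $b$ is always an independent fair sign, one observation has density $1+b\sigma_rP(h=1\mid y)$. Since $P(h=1\mid y)\le3\rho$, its Kullback–Leibler divergence from that law is at most $9\rho^2$. By Pinsker's inequality, the laws of $n_0$ observations are within total variation distance $0.1$.

When $b$ is always fair, the procedure's view is independent of $\sigma$, so it reads row $\sigma$ with probability at most $0.01$. Hence the stopped real and ideal experiments agree with probability at least $0.88$. It suffices to prove each lower bound in the ideal experiment with probability $1-o(1)$.

For (b), take $\tau_t=1/4$. Accepting when $h_t=0$ and refusing when $h_t=1$ each cost $1/4$. In the ideal experiment, $h_t$ is independent of the past and of the decision in period $t$. We may therefore draw these bits from two independent Bernoulli sequences, one for acceptances and one for refusals. With probability $1-o(1)$, the first $n_0$ bits of the former contain at least $n_0/2$ zeros, and the first $\lfloor T/2\rfloor$ bits of the latter contain at least $\rho T/4$ ones. The stopped run has either $n_0$ acceptances or at least $T/2$ refusals. Its regret is then at least $\frac14\min\{n_0/2,\rho T/4\}=\Omega(T^{2/3})$.

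For (c), every prediction is at distance at least $1/4$ from $0$ or from $1/2$. In the ideal experiment, each of the first $n_0$ steps thus has squared error at least $1/16$ with conditional probability at least $\rho$. With probability $1-o(1)$, the total is at least $n_0\rho/32=\Omega(T^{1/3})$. Negating rewards and predictions gives the same bound for $\mathcal M^-$. □
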